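# Temporal Matrix Polynomials without Commutativity: The Approximation Limit Is a Max-Cut Value

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal polynomial graph neural network (TPGNN) represents a time-varying graph by polynomials in one learned matrix. Its approximation guarantee assumes that the snapshots commute and that this matrix is symmetric. We study how far the guarantee extends without either assumption. Take $k$ identical copies of a loopless dynamic graph whose edge weights are orthogonal over time, and let sdp be the normalized Goemans–Williamson Max-Cut value of its edge energies. For every $k$, no commuting matrices, normal or not, explain more than a fraction $\frac12\mathrm{sdp}+17\delta$ of the squared Frobenius norm. Here $\delta\le\Delta^{-1/2}$ when the edges have equal energy and the average degree is $\Delta$. Conversely, with unrestricted polynomial order and embedding dimension, a softmax basis with two embeddings explains at least $\frac12\mathrm{sdp}-o(1)$ as $k\to\infty$. In the same limit, the one-embedding basis of TPGNN explains at least half of the maximum cut. As $\delta\to0$, it is optimal exactly when the integrality gap vanishes. A symmetric basis explains at most $2\delta$. The constructions extend to large local networks with a fixed number of snapshots, where the worst-case relative error is asymptotically exactly $3/4$.

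## 1 Introduction

The dependence among the variables of a multivariate time series often changes with time. The TPGNN model of Liu et al. [12] describes this change with one learned basis $\mathbf A$ and time-varying coefficients:

$$\mathbf W^{(t)}=\sum_{l=0}^{K}a_l^{(t)}\mathbf A^l. \tag{1}$$

Their Theorem 1 bounds the error $\mathbb E_t\|\mathbf W^{(t)}-\mathbf G^{(t)}\|_F^2$ for target graphs $\mathbf G^{(t)}$ on $N$ nodes. It takes $K=N-1$, a symmetric basis, and pairwise commuting targets.

This leaves two questions. 1) Changing graphs rarely commute, so what error is unavoidable for a learned basis? The lower bound $(1-\lambda_{\max})\mathbb E_t\|\mathbf G^{(t)}\|_F^2$ of [12] is always zero. Indeed, in its proof $\lambda_{\max}$ is the squared operator norm of a doubly stochastic matrix, which equals one. 2) The implemented basis $\mathrm{SoftMax}(\mathrm{ReLU}(\mathbf E\mathbf E^\top))$ is generally not symmetric. Does the asymmetry help? Polynomials in such a basis need not have a well-conditioned eigenbasis, so orthogonal joint diagonalization does not describe them.

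We answer both questions in terms of cuts. Split the nodes into two groups and keep only the entries that point from the first group to the second. The resulting matrices commute, since all their products vanish. On many copies of a graph, the split can be replaced by a projection that mixes the copies. We show that nothing does appreciably better when the edges are orthogonal over time and the degrees are large. Our contributions are as follows:

- We prove a lower bound on the distance from a repeated graph with orthogonal edges to *all* commuting sequences. It is governed by the Max-Cut semidefinite program and does not depend on the number of copies, the polynomial order, or the conditioning.
- We match its leading term with softmax bases when the number of copies, the order, and the embedding dimension are large. We also separate symmetric bases, one-embedding bases, and two-embedding bases.
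- We show that the TPGNN basis asymptotically explains at least a quarter of the energy of every local family (Section 3.3). Normalized Laplacians of perfect matchings show that no basis can guarantee more.

## 2 Related Works

**Polynomial Graph Filters** The softmax basis comes from Graph WaveNet [17], which uses two embedding matrices. TPGNN [12] ties them. Najafgholizadeh and Afsharchi [13] study approximation limits for polynomials in a prescribed lattice operator. In our problem the operator is also optimized.

**Nearest Commuting Matrices** Bronstein, Glashoff, and Loring [3] relate the nearest commuting symmetric pair to orthogonal joint diagonalization. Glashoff and Bronstein [7] bound that error from below by a commutator. Bansil and Kachkovskiy [1] give dimension-free upper bounds for almost commuting self-adjoint matrices. These works use symmetric or self-adjoint approximants. Chirvasitu [4] studies when a commuting family is close to a normal one, whereas our extremal families are far from normal.

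The closest result to our lower bound is Schur's theorem [15]: a commutative algebra of $N\times N$ matrices has dimension at most $\lfloor N^2/4\rfloor+1$. The one-way cut above is his extremal example. However, the dimension bound says nothing about two or more copies of a graph, since it then exceeds the number of distinct edges. Simultaneous triangularization leaves the upper triangle free, so by itself it cannot certify a relative error above $1/2$. Our bound is a weighted metric form of Schur's theorem that survives repetition. To our knowledge, both this bound and its link to Max-Cut are new.

**Tools Used in the Construction** We use the Max-Cut relaxation of Goemans and Williamson [8] and Tsirelson's representation of vectors by anticommuting matrices [16]. The latter identifies the relaxation with noncommutative Max-Cut; see Culf, Mousavi, and Spirig [5]. We also use the Calogero–Moser pair of matrices, whose commutator is the identity up to rank one [9]. Our completion step is related to commuting extensions [6], and the saving from many copies resembles that in rectangular matrix multiplication [2, 10]. A construction is needed because commuting matrices are not always limits of simultaneously diagonalizable ones [14].

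## 3 The Framework

We first define the approximation problem, then the cut values and the networks to which the construction applies. All matrices are real.

### 3.1 Problem Definition

A *dynamic graph* is a nonzero sequence $G=(\mathbf G^{(1)},\dots,\mathbf G^{(T)})$ of symmetric matrices with zero diagonal. The *energy* of a matrix sequence is $\mathcal E(G)=\mathbb E_t\|\mathbf G^{(t)}\|_F^2$, where $\mathbb E_t$ averages over the $T$ steps. We write $G^{\oplus k}=(\mathbf G^{(t)}\otimes\mathbf I_k)_t$ for $k$ disjoint copies. The fraction of $G$ *explained* by a class of sequences $W$ is

$$\rho(G)=1-\inf_W\frac{\mathcal E(W-G)}{\mathcal E(G)}. \tag{2}$$

We consider four classes:

- $\rho_{\rm sym}$: Equation 1 with a symmetric $\mathbf A$.
- $\rho_{\rm tied}$: Equation 1 with $\mathbf A=\mathrm{SoftMax}(\mathrm{ReLU}(\mathbf E\mathbf E^\top))$.
- $\rho_{\rm untied}$: Equation 1 with $\mathbf A=\mathrm{SoftMax}(\mathrm{ReLU}(\mathbf E_1\mathbf E_2^\top))$.
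- $\rho_{\rm com}$: all pairwise commuting sequences.

SoftMax acts on rows. The order, the coefficients, and the embedding dimension are unrestricted. Thus $\rho_{\rm tied}\le\rho_{\rm untied}\le\rho_{\rm com}$. The last class covers Equation 1 with any basis, including one that adds a prior graph.

Two observations connect this setting with Laplacians. First, the term $\mathbf A^0$ absorbs multiples of the identity, such as the diagonal of the normalized Laplacian of a regular graph. Second, if $\mathbb E_t\mathbf G^{(t)}=0$, then adding a static matrix to $G$ cannot lower the optimal error. To see this, subtract the time average from both target and approximant.

### 3.2 Measure the Dynamics with Cuts

Let $w_{ij}=\mathbb E_t\,\mathbf G^{(t)}[i,j]^2/\mathcal E(G)$. These weights sum to one over ordered pairs. Define

$$\mathrm{mc}=\max_{s_i=\pm1}\sum_{i,j}w_{ij}\frac{1-s_is_j}2,\qquad \mathrm{sdp}=\max_{\|v_i\|=1}\sum_{i,j}w_{ij}\frac{1-v_i\cdot v_j}2,\qquad \delta=\sum_j\Big(\sum_iw_{ij}^2\Big)^{1/2}. \tag{3}$$

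We have $\frac12\le\mathrm{mc}\le\mathrm{sdp}\le1$, and $\mathrm{mc}\ge0.878\,\mathrm{sdp}$ by [8]. If $w$ is uniform on a graph with degrees $d_j$ and average degree $\Delta$, then $\delta=\sum_j\sqrt{d_j}/\sum_jd_j\le\Delta^{-1/2}$.

We say that $G$ has *orthogonal edges* if $\mathbb E_t\,\mathbf G^{(t)}[i,j]\,\mathbf G^{(t)}[i',j']=0$ whenever $\{i,j\}\ne\{i',j'\}$. Centered, uncorrelated edge fluctuations have this property. Every choice of edge energies occurs in this way.

### 3.3 Local Families

Let $G_1,G_2,\dots$ be dynamic graphs with a common $T$ and with $N_n\to\infty$ nodes. We call the family *local* if:

1. its entries are uniformly bounded, and $\mathcal E(G_n)\ge cN_n$ for some $c>0$;
2. for every $\varepsilon>0$ there is an $m$ such that each $G_n$ has a partition into parts of at most $m$ nodes, with energy at most $\varepsilon N_n$ between different parts.

The copies $G^{\oplus k}$ form a local family, and they have the same mc and sdp as $G$. Condition 2 also holds for bounded entries on a planar network of bounded degree. Indeed, removing $O(N/\sqrt m)$ nodes from a planar graph leaves components of at most $m$ nodes [11].

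## 4 Theoretical Properties of Temporal Matrix Polynomials

We state the results here and prove them in Appendix A.

**No basis appreciably beats half of the semidefinite cut.**

**Theorem 1.** *Let $G$ have orthogonal edges. For every $k\ge1$,*

$$\begin{aligned}
\text{(a)}\quad&\rho_{\rm com}(G^{\oplus k})\le\tfrac12\mathrm{sdp}+17\delta,\\
\text{(b)}\quad&\rho_{\rm tied}(G^{\oplus k})\le\tfrac12\mathrm{sdp}-\tfrac18(\mathrm{sdp}-\mathrm{mc})^2+17\delta,\\
\text{(c)}\quad&\rho_{\rm sym}(G^{\oplus k})\le2\delta.
\end{aligned}$$

*If $k=1$, then (a) holds with $\mathrm{mc}$ in place of $\mathrm{sdp}$.*

**Softmax bases attain half of the cut values.** The next result does not need orthogonal edges.

**Theorem 2.** *For every local family, as $n\to\infty$,*

$$\rho_{\rm untied}(G_n)\ge\tfrac12\mathrm{sdp}(G_n)-o(1),\qquad\rho_{\rm tied}(G_n)\ge\tfrac12\mathrm{mc}(G_n)-o(1).$$

*Order $N_n-1$ and embedding dimension $N_n$ suffice.*

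For a graph with orthogonal edges, the two theorems give

$$\tfrac12\mathrm{sdp}\ \le\ \liminf_{k\to\infty}\rho_{\rm untied}(G^{\oplus k})\ \le\ \sup_k\rho_{\rm com}(G^{\oplus k})\ \le\ \tfrac12\mathrm{sdp}+17\delta. \tag{4}$$

Let $k\to\infty$ and then $\delta\to0$. Equation 4 determines the best approximation over all bases, and two embeddings attain it. Tying the embeddings keeps at least a factor $0.878$ of the explained energy. By Theorems 1(b) and 2, tying loses nothing in this limit if and only if $\mathrm{sdp}-\mathrm{mc}\to0$.

**The worst-case relative error on local families is $3/4$.** For even $m\ge4$, let $P_m$ list the adjacency matrices of all perfect matchings on $m$ nodes. In the convention of [12], a matching $\mathbf P$ has normalized Laplacian $(\mathbf I+\mathbf P)/2$. The following example therefore consists of actual Laplacians, with the error measured against their off-diagonal energy.

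**Theorem 3.** *Every local family satisfies $\liminf_n\rho_{\rm tied}(G_n)\ge\frac14$. The constant cannot be increased for any class of bases. Uniformly in $k$,*

$$\rho_{\rm com}(P_m^{\oplus k})\le\tfrac14+O(m^{-1/2}),\qquad\rho_{\rm sym}(P_m^{\oplus k})=O(m^{-1/2}).$$

## 5 Examples

Table 1 evaluates Theorems 1 and 2 on three graphs.

Table 1: Explained fraction for orthogonal edges of equal energy, as $k\to\infty$ and then $n\to\infty$.

| Graph | mc | sdp | Symmetric | Tied | Untied, or any basis |
|---|---|---|---|---|---|
| $K_{n,n}$ | $1$ | $1$ | $0$ | $1/2$ | $1/2$ |
| $K_{n,n,n}$ | $2/3$ | $3/4$ | $0$ | in $[\frac13,\frac38-\frac1{1152}]$ | $3/8$ |
| $K_n$ | $1/2$ | $1/2$ | $0$ | $1/4$ | $1/4$ |

**The effect of row normalization.** A tied basis is a symmetric matrix with rescaled rows. In each example, this rescaling raises the explained fraction from zero to a constant. An analysis that treats the softmax basis as symmetric misses all of its approximation power on these graphs.

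**The effect of repetition.** One copy of $K_{n,n,n}$ has $\rho_{\rm com}\to1/3$, by the case $k=1$ of Theorem 1 and the one-way cut. Many copies reach $3/8$. The best approximation of a disconnected network can therefore require entries between its components.

## 6 Conclusion

For many copies of a high-degree graph with orthogonal edges, the best temporal matrix polynomial asymptotically explains half of the Goemans–Williamson value. On local families, the commutativity assumption of [12] can be dropped at the price of relative error $3/4$, and no basis lowers that price.

**Limitations and future works** The results concern Equation 1, not the complete nonlinear forecaster. The construction needs very large networks, high order, and ill-conditioned bases, so it is not a training method. We did not optimize the constant 17, and Theorem 1(a) is informative only at large degree. When the integrality gap is positive, we bound the value of the tied basis but do not determine it.

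## A Appendix

### A.1 Notation

Let $G$ have $m$ nodes, and put $N=mk$. Node $(i,a)$ of $G^{\oplus k}$ is copy $a$ of node $i$. Let $V_i=e_i\otimes I_k\in\mathbb R^{N\times k}$, so that $V_i^\top V_i=I_k$ and $V_i^\top V_j=0$ for $i\ne j$. For matrices of any shape, write

$$\tau(X)=\tfrac1k\operatorname{tr}X,\qquad\langle X,Y\rangle=\tau(X^\top Y),\qquad|X|=\langle X,X\rangle^{1/2},$$

whenever the expression is defined. The operator norm is $\|\cdot\|$, and a *contraction* has operator norm at most one. We use $|XY|\le|X|\,\|Y\|$, and $|X|\le\|X\|$ when $X$ has $k$ columns. In particular, $\tau(XY)\le|X|\,\|Y\|$ for $k\times k$ matrices.

Let $\mathbb E_w$ average over ordered pairs $(i,j)$ with weights $w_{ij}$. These pairs have $i\ne j$, and their distribution is symmetric. Put $\delta_j=(\sum_iw_{ij}^2)^{1/2}$. Every $X$ with $N$ rows satisfies $\sum_i|V_i^\top X|^2=|X|^2$, so Cauchy–Schwarz gives

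$$\sum_iw_{ij}|V_i^\top X|\le\delta_j|X|. \tag{5}$$

Fix a linear space $\mathcal A$ of pairwise commuting $N\times N$ matrices, and let $\Pi$ be the orthogonal projection onto it. For $i\ne j$, define

$$B_{ij}=V_iV_j^\top+V_jV_i^\top,\qquad M_{ij}=\Pi B_{ij},\qquad x=\mathbb E_w|M_{ij}|^2.$$

Then $|M_{ij}|^2=\langle M_{ij},B_{ij}\rangle\le2$. The best approximation in $\mathcal A$ is given by $\Pi$, and it explains the fraction

$$\frac1{\mathcal E(G)}\,\mathbb E_t\Big|\sum_{i<j}\mathbf G^{(t)}[i,j]\,M_{ij}\Big|^2. \tag{6}$$

If the edges are orthogonal, this equals $x/2$. Lemmas 1–3 do not assume orthogonality.

### A.2 The Lower Bound

We first extract a cut from $\mathcal A$. Consider the compact convex set

$$\mathcal C=\operatorname{conv}\{Xz:\ X\in\mathcal A,\ |X|\le4\sqrt2,\ z\in\mathbb R^{N\times k},\ \|z\|\le1\}.$$

It is closed under right multiplication by $k\times k$ contractions. Let $q_i$ be the point of $\mathcal C$ nearest to $V_i$ in the norm $|\cdot|$, and put

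$$p_i=V_i-q_i,\qquad u_i=p_i-q_i,\qquad r_i=p_i^\top q_i,\qquad\gamma_i=\tau(r_i),\qquad\sigma_i=V_i^\top u_i.$$

**Lemma 1** *For each $i$:*

*(i) $\langle p_i,c\rangle\le\gamma_i$ for all $c\in\mathcal C$.*

*(ii) $r_i$ is symmetric with $0\preceq r_i\preceq I/4$, and $p_i,q_i,u_i$ are contractions.*

*(iii) $\sigma_i$ is a symmetric contraction, $p_i^\top p_i=\frac12(I+\sigma_i)-r_i$, and $q_i^\top q_i=\frac12(I-\sigma_i)-r_i$.*

*Proof.* Part (i) is the nearest-point inequality $\langle V_i-q_i,c-q_i\rangle\le0$.

Taking $c=q_ib$ gives $\tau(r_ib)\le\tau(r_i)$ for every contraction $b$. Take $b=\exp(s\Omega)$ with $\Omega$ skew-symmetric, and differentiate at $s=0$. This gives $\tau(r_i\Omega)=0$ for all such $\Omega$, so $r_i$ is symmetric. Taking $b=I-vv^\top$ with $v$ a unit vector gives $r_i\succeq0$.

Expanding $V_i^\top V_i$ and $u_i^\top u_i$ now yields

$$I=p_i^\top p_i+q_i^\top q_i+2r_i,\qquad u_i^\top u_i=I-4r_i.$$

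Hence $r_i\preceq I/4$ and $u_i$ is a contraction. So are $p_i=\frac12(V_i+u_i)$, $q_i=\frac12(V_i-u_i)$, and $\sigma_i$. Finally, $\sigma_i=(p_i+q_i)^\top(p_i-q_i)=p_i^\top p_i-q_i^\top q_i$, which gives (iii). ∎

**Lemma 2** *Let $H_{ij}=q_ip_j^\top+q_jp_i^\top$, $\xi=\mathbb E_w|M_{ij}-H_{ij}|^2$, and $\nu=\frac12\mathbb E_w[1-\tau(\sigma_i\sigma_j)]$. Then*

$$x+\xi\le\nu+34\delta\le\mathrm{sdp}+34\delta. \tag{7}$$

*Proof.* Put $\gamma=\mathbb E_w\gamma_i$. Since $|M_{ij}|^2=\langle M_{ij},B_{ij}\rangle$, we have

$$x+\xi=2\,\mathbb E_w\langle M_{ij},B_{ij}-H_{ij}\rangle+\mathbb E_w|H_{ij}|^2. \tag{8}$$

*The first term.* We use $V_iV_j^\top-q_ip_j^\top=p_ip_j^\top+V_iq_j^\top$. Since $4M_{ij}p_j\in\mathcal C$, Lemma 1(i) gives

$$\langle M_{ij},p_ip_j^\top\rangle=\langle p_i,M_{ij}p_j\rangle\le\gamma_i/4.$$

Next, $\langle M_{ij},V_iq_j^\top\rangle=\tau(V_i^\top M_{ij}q_j)$. For each generator $Xz$ of $\mathcal C$, commutativity gives

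$$\tau(V_i^\top M_{ij}Xz)=\tau(V_i^\top XM_{ij}z)\le|V_i^\top X|\,|M_{ij}z|\le\sqrt2\,|V_i^\top X|. \tag{9}$$

By Equation 5, $\sum_iw_{ij}\tau(V_i^\top M_{ij}c)\le8\delta_j$ for every generator $c$. The left side is linear in $c$, so the bound also holds for $c=q_j$. Sum over $j$ and add the terms with $i$ and $j$ exchanged. We obtain

$$2\,\mathbb E_w\langle M_{ij},B_{ij}-H_{ij}\rangle\le4(\gamma/4+8\delta)=\gamma+32\delta. \tag{10}$$

*The second term.* Expanding the square gives

$$|H_{ij}|^2=\tau(q_i^\top q_i\,p_j^\top p_j)+\tau(q_j^\top q_j\,p_i^\top p_i)+2\tau(q_i^\top q_j\,p_i^\top p_j). \tag{11}$$

By Lemma 1(iii), the first two summands add up to

$$\tfrac12[1-\tau(\sigma_i\sigma_j)]-\gamma_i-\gamma_j+2\tau(r_ir_j).$$

Lemma 1(ii) gives $\tau(r_ir_j)\le\gamma_i/4$. The average of these two summands is therefore at most $\nu-\frac32\gamma$.

For the third summand, let $b=u_i^\top u_j$, which is a contraction. Since $i\ne j$, we have $4p_i^\top p_j=b+V_i^\top u_j+u_i^\top V_j$. Since $-q_jb\in\mathcal C$,

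$$\tau(q_i^\top q_jb)=\tau(V_i^\top q_jb)+\langle p_i,-q_jb\rangle\le|V_i^\top q_j|+\gamma_i.$$

The matrix $q_i^\top q_j$ is also a contraction, so

$$4\tau(q_i^\top q_j\,p_i^\top p_j)\le\gamma_i+|V_i^\top q_j|+|V_i^\top u_j|+|V_j^\top u_i|.$$

By Equation 5, each of the last three terms has average at most $\delta$. Thus

$$\mathbb E_w|H_{ij}|^2\le\nu-\tfrac32\gamma+\tfrac12(\gamma+3\delta)=\nu-\gamma+\tfrac32\delta. \tag{12}$$

Insert Equations 10 and 12 into Equation 8. The terms in $\gamma$ cancel, which proves the first inequality.

For the second, regard the $\sigma_i$ as vectors with inner products $\tau(\sigma_i\sigma_j)$. Their norms are at most one. Adding a separate orthogonal coordinate to each makes them unit vectors and preserves the inner products for $i\ne j$. Hence $\nu\le\mathrm{sdp}$. ∎

**Review.** Commutativity is used only in Equation 9. It moves $X$, which does not depend on $i$, next to $V_i$, and one matrix cannot be large on all the neighbors of $j$. The matrices $\sigma_i$ play the role of the sides of a cut. Lemma 2 also shows that a nearly optimal space has $M_{ij}$ close to $H_{ij}$ on average. We use this for the tied basis.

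**Lemma 3** *Let $\mathcal S$ be a commuting family of symmetric $N\times N$ matrices. There are $y_{ij}=y_{ji}\in[0,1]$ with $\mathbb E_wy_{ij}\le\delta$ such that $\langle S,V_ibV_j^\top\rangle\le|S|\,y_{ij}$ for every $S\in\mathcal S$ and every contraction $b$.*

*Proof.* Let $\phi_1,\dots,\phi_N$ be a common orthonormal eigenbasis, and set

$$y_{ij}^2=\frac1k\sum_l\|V_i^\top\phi_l\|^2\,\|V_j^\top\phi_l\|^2.$$

Then $\sum_iy_{ij}^2=1$, so $\mathbb E_wy_{ij}\le\delta$ by Cauchy–Schwarz. If $S=\sum_l\mu_l\phi_l\phi_l^\top$, then

$$\langle S,V_ibV_j^\top\rangle\le\frac1k\sum_l|\mu_l|\,\|V_i^\top\phi_l\|\,\|V_j^\top\phi_l\|\le|S|\,y_{ij}.\qquad∎$$

**Proof of Theorem 1.** Let $\mathcal A$ be the span of an approximating sequence. By Equation 6, it suffices to bound $x/2$.

*Part (a).* This follows from Lemma 2. If $k=1$, the $\sigma_i$ are numbers in $[-1,1]$. Independent random signs with these means have expected cut value $\nu$, so $\nu\le\mathrm{mc}$.

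*Part (c).* Apply Lemma 3 to $\mathcal A$. It gives $|M_{ij}|^2=\langle M_{ij},B_{ij}\rangle\le2|M_{ij}|y_{ij}$. Hence $|M_{ij}|^2\le4y_{ij}^2\le4y_{ij}$, and $x\le4\delta$.

*Part (b).* A tied basis is $Z^{-2}$ times a symmetric matrix, where $Z=\operatorname{diag}(z_u)$ is positive and $Z^2$ holds the softmax denominators. Therefore $\mathcal S=Z\mathcal AZ^{-1}$ is a commuting symmetric family. Write $S_{ij}=ZM_{ij}Z^{-1}$, so that

$$M_{ij}[u,v]=(z_v/z_u)\,S_{ij}[u,v].$$

Pairing the entries $[u,v]$ and $[v,u]$, and using $s^2+s^{-2}\ge2$, gives $|S_{ij}|\le|M_{ij}|\le\sqrt2$.

Let $J_{ij}$ be the diagonal $k\times k$ matrix whose entry $a$ is $1$ if $z_{(i,a)}\le z_{(j,a)}$ and $-1$ otherwise. Put

$$F_{ij}=V_iJ_{ij}V_j^\top-V_jJ_{ij}V_i^\top,\qquad|F_{ij}|=\sqrt2.$$

For each copy $a$, the matrix $B_{ij}-F_{ij}$ has one nonzero entry. It equals $2$ and lies at a position $[u,v]$ with $\{u,v\}=\{(i,a),(j,a)\}$ and $z_v\le z_u$. Thus $\langle M_{ij},B_{ij}-F_{ij}\rangle=2\langle S_{ij},V_ibV_j^\top\rangle$ for a diagonal contraction $b$. Lemma 3 gives

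$$\mathbb E_w\langle M_{ij},B_{ij}-F_{ij}\rangle\le2\sqrt2\,\delta\le3\delta. \tag{13}$$

Substituting $p_i=\frac12(V_i+u_i)$ and $q_i=\frac12(V_i-u_i)$, we find

$$2(H_{ij}-H_{ij}^\top)=V_iu_j^\top-u_iV_j^\top+V_ju_i^\top-u_jV_i^\top.$$

Consequently,

$$\langle H_{ij},F_{ij}\rangle=\langle H_{ij}-H_{ij}^\top,V_iJ_{ij}V_j^\top\rangle=\tfrac12\tau\big(J_{ij}(\sigma_j-\sigma_i)\big).$$

Choose a uniform copy $a$ and a uniform threshold in $[-1,1]$. Cut the nodes of $G$ by comparing $\sigma_i[a,a]$ with the threshold. The last expression is at most the probability that $i$ and $j$ are separated, so $\mathbb E_w\langle H_{ij},F_{ij}\rangle\le\mathrm{mc}$. Cauchy–Schwarz also gives $\mathbb E_w\langle M_{ij}-H_{ij},F_{ij}\rangle\le\sqrt{2\xi}$. Adding these two bounds to Equation 13,

$$x\le\mathrm{mc}+\sqrt{2\xi}+3\delta. \tag{14}$$

Let $g=\mathrm{sdp}-\mathrm{mc}\in[0,1]$. If $\xi\ge g^2/4$, Lemma 2 gives $x\le\mathrm{sdp}-g^2/4+34\delta$. Otherwise, Equation 14 gives $x\le\mathrm{sdp}-(1-2^{-1/2})g+3\delta$, which implies the same bound. Dividing by two proves (b). ∎

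### A.3 The Construction

Call a sequence *diagonalizable* if it has the form $Z^{-1}S^{(t)}Z$, where the $S^{(t)}$ are symmetric and commute. Call it *reversible* if $Z$ can be chosen diagonal and positive. Both classes, and their closures, are preserved by direct sums and by permutations of the nodes. The first is also preserved by any similarity.

**Lemma 4** *Let $X^{(1)},\dots,X^{(T)}$ be $n\times n$ matrices supported on $R\times R^c$ for some $R\subseteq\{1,\dots,n\}$, and let $d\ge2$. Then the sequence $(X^{(t)}\otimes I_{(d-1)^T})\oplus0$, of total size $nd^T$, is a limit of reversible sequences.*

*Proof.* We start from the Calogero–Moser pair. Let $\Lambda=\operatorname{diag}(1,\dots,d)$, and let $C$ be skew-symmetric with $C[u,v]=1/(v-u)$ for $u\ne v$. Then $\Lambda C-C\Lambda=I-\mathbf 1\mathbf 1^\top$. After an orthogonal change of basis, $\Lambda$ is symmetric, $C$ is skew-symmetric, and

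$$\Lambda C-C\Lambda=\operatorname{diag}(1,\dots,1,1-d).$$

Let $\Lambda_t$ and $C_t$ be these matrices acting on factor $t$ of $(\mathbb R^d)^{\otimes T}$. Put

$$L_t=I_n\otimes\Lambda_t,\qquad\Omega=\sum_t\big(X^{(t)}+X^{(t)\top}\big)\otimes C_t.$$

The $L_t$ are symmetric and commute, and $\Omega$ is skew-symmetric. For $\eta>0$, the following matrices are therefore symmetric and commute:

$$S_\eta^{(t)}=\eta^{-1}e^{-\eta\Omega}L_te^{\eta\Omega}=\eta^{-1}L_t+\big(X^{(t)}+X^{(t)\top}\big)\otimes(\Lambda_tC_t-C_t\Lambda_t)+O(\eta). \tag{15}$$

Let $\Gamma=\{1,\dots,d-1\}^T$, $U_-=R\times\Gamma$, and $U_+=R^c\times\Gamma$. On the block $U_-\times U_+$, the first term of Equation 15 vanishes and the second agrees with $X^{(t)}\otimes I_\Gamma$.

Let $Z$ be diagonal, with entry $1$ on $U_-$, entry $\zeta^2$ on $U_+$, and entry $\zeta$ elsewhere. The sequence $\zeta^{-2}Z^{-1}S_\eta^{(t)}Z$ is reversible. As $\zeta\to\infty$, its block $U_-\times U_+$ stays fixed and all other entries tend to zero. Letting $\eta\to0$ afterwards proves the lemma. ∎

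**Lemma 5** *For every dynamic graph $G$, there are $s\ge1$ and an orthogonal projection $P$ such that $X^{(t)}=P(\mathbf G^{(t)}\otimes I_s)(I-P)$ satisfies*

$$\mathcal E(G^{\oplus s}-X)=\big(1-\tfrac12\mathrm{sdp}\big)\,\mathcal E(G^{\oplus s}).$$

*The same holds for $\mathrm{mc}$, with $s=1$ and $P$ diagonal.*

*Proof.* We use Tsirelson's representation. Let $v_1,\dots,v_m\in\mathbb R^m$ be optimal unit vectors, and let $s=2^m$. The matrices

$$\Xi_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-l)}$$

are symmetric, traceless, anticommuting involutions. Hence $P_i=\frac12(I+\sum_lv_i[l]\,\Xi_l)$ is an orthogonal projection, and

$$\|P_i(I-P_j)\|_F^2=\operatorname{tr}\big(P_i(I-P_j)\big)=s\,(1-v_i\cdot v_j)/4.$$

With $P=\bigoplus_iP_i$, this gives $\mathcal E(X)=\frac12\mathrm{sdp}\cdot\mathcal E(G^{\oplus s})$. The map $Y\mapsto PY(I-P)$ is an orthogonal projection on matrices, so the claim follows from Pythagoras' theorem. For mc, take the scalars $P_i=(1+s_i)/2$ of an optimal cut. ∎

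**Lemma 6** *Let $Y$ be a limit of diagonalizable sequences of size $n$, let $\ell\ge1$, and put $N=n+\ell$. Then*

$$\widehat Y^{(t)}=\begin{pmatrix}Y^{(t)}&-\ell^{-1}Y^{(t)}\mathbf 1_n\mathbf 1_\ell^\top\\0&0\end{pmatrix}$$

*is a limit of sequences of the form (1) with untied bases, order $N-1$, and embedding dimension $N$. If $Y$ is a limit of reversible sequences, tied bases suffice.*

*Proof.* By continuity, we may assume that $Y$ itself is diagonalizable or reversible. In the reversible case, choose a positive vector $\mu$ such that every $\operatorname{diag}(\mu)Y^{(t)}$ is symmetric. Otherwise let $\mu=\mathbf 1_n$.

*Making $\mathbf 1$ a common eigenvector.* Let $\pi$ be the probability vector proportional to $(\varepsilon\mu,\mathbf 1_\ell)$, and use the inner product $(a,b)_\pi=\sum_u\pi_ua_ub_u$. Let $f=(0,\mathbf 1_\ell)$ and $h=\mathbf 1+f/\|f\|_\pi$. The $\pi$-orthogonal reflection

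$$Q=I-2hh^\top\operatorname{diag}(\pi)/\|h\|_\pi^2$$

exchanges $\mathbf 1$ and $-f/\|f\|_\pi$. Each $Y^{(t)}\oplus0$ annihilates $f$ and has range $\pi$-orthogonal to $f$. Hence $Y_\varepsilon^{(t)}=Q(Y^{(t)}\oplus0)Q$ annihilates $\mathbf 1$ and has range in $\ker\pi^\top$.

As $\varepsilon\to0$, we have $Q\to I-(\mathbf 1+f)f^\top/\ell$, and so $Y_\varepsilon\to\widehat Y$. It remains to represent $Y_\varepsilon$ exactly for fixed $\varepsilon$.

*Choosing the basis.* The invariant subspace $\ker\pi^\top$ has a basis of common eigenvectors of the $Y_\varepsilon^{(t)}$. In the reversible case these matrices are $\pi$-self-adjoint, and we take that basis $\pi$-orthogonal. Let $D$ annihilate $\mathbf 1$ and have these eigenvectors with distinct real eigenvalues. For small $\theta>0$, the matrix

$$\mathbf A=(1-\theta)I+\theta\,\mathbf 1\pi^\top+\theta^2D$$

has positive entries, unit row sums, and $N$ distinct eigenvalues. Its eigenvectors diagonalize every $Y_\varepsilon^{(t)}$. By Lagrange interpolation, each $Y_\varepsilon^{(t)}$ is a polynomial in $\mathbf A$ of degree at most $N-1$.

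*Choosing the embeddings.* Put $\Theta[u,v]=\log(\pi_u\mathbf A[u,v]/\theta)+c_0$, where $c_0=1-2\log\min_u\pi_u$. Then $\mathrm{SoftMax}(\Theta)=\mathbf A$. As $\theta\to0$, the off-diagonal entries of $\Theta$ tend to $\log(\pi_u\pi_v)+c_0\ge1$, and its diagonal entries tend to infinity. For small $\theta$ we thus have $\mathrm{ReLU}(\Theta)=\Theta$, and we can take $\mathbf E_1=\Theta$ and $\mathbf E_2=I$.

In the reversible case, $\mathbf A$ is $\pi$-self-adjoint, so $\Theta$ is symmetric. For small $\theta$ it is also diagonally dominant with positive diagonal. Hence $\Theta=\mathbf E\mathbf E^\top$ for a square matrix $\mathbf E$. ∎

**Proof of Theorem 2.** Scale the family so that its entries lie in $[-1,1]$, and write $N=N_n$.

*Reduction to finitely many components.* Fix a small $\varepsilon>0$ and take the partition in Section 3.3. Delete the entries between parts, and round the others toward zero to multiples of $\sqrt{\varepsilon/m}$. The change has energy at most $2\varepsilon N$.

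The quantities $\sqrt{\mathcal E\cdot\mathrm{sdp}}$ and $\sqrt{\mathcal E\cdot\mathrm{mc}}$ are maxima of seminorms bounded by the norm $\sqrt{\mathcal E}$. The square root of the optimal error is a distance to a set containing zero. All three are therefore 1-Lipschitz in this norm and bounded by it. Since $\mathcal E(G_n)\ge cN$, our change affects sdp, mc, and $\rho$ by $O(\sqrt\varepsilon)$, uniformly in $n$.

It thus suffices to treat a disjoint union of components drawn from a fixed finite list, each with at most $m$ nodes. Note that $\mathcal E$, $\mathcal E\cdot\mathrm{sdp}$, and $\mathcal E\cdot\mathrm{mc}$ are additive over components.

*The untied bound.* Set aside components with a total of $\ell$ nodes, where $\sqrt N\le\ell\le\sqrt N+m$. Suppose that a nonzero component type occurs $\kappa$ times among the rest. Take $s$ and $X$ for this type from Lemma 5, and let $d=\lfloor(\kappa/s)^{1/T}\rfloor$.

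The sequence $X$ is orthogonally similar to one supported on a block $R\times R^c$. If $d\ge2$, use $X$ on $(d-1)^T$ groups of $s$ copies and use zero on the other copies. By Lemma 4, the result is a limit of diagonalizable sequences. If $d<2$, or if the component is zero, use zero throughout. Each nonzero type leaves $O(\kappa^{1-1/T}+1)=o(N)$ copies uncovered.

Let $Y$ be the direct sum over all types. It is a limit of diagonalizable sequences, and $\|Y^{(t)}\|\le m$. The components that are uncovered or set aside have total energy $o(N)$. Lemma 5 and additivity give

$$\mathcal E\big(G_n-(Y\oplus0)\big)\le\big(1-\tfrac12\mathrm{sdp}(G_n)\big)\mathcal E(G_n)+o(N).$$

Apply Lemma 6 with the $\ell$ nodes set aside. The target vanishes on the added block, and the energy of that block is

$$\mathbb E_t\|Y^{(t)}\mathbf 1\|^2/\ell\le m^2N/\ell=o(N).$$

This proves the untied bound.

*The tied bound.* Use the mc case of Lemma 5. Then $X$ is already supported on a block $R\times R^c$, so $Y$ is a limit of reversible sequences. The same estimates and the tied case of Lemma 6 finish the proof. ∎

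### A.4 The Worst Case

**Proof of Theorem 3.** The first claim follows from Theorem 2 and $\mathrm{mc}\ge\frac12$.

For $P_m$, the weights $w$ are uniform on $K_m$, so $\delta=(m-1)^{-1/2}$. Expanding $\|\sum_iv_i\|^2\ge0$ gives $\mathrm{sdp}\le m/(2m-2)$. Lemma 2 therefore gives $x/2\le\frac14+O(m^{-1/2})$ for every commuting space $\mathcal A$. If $\mathcal A$ is symmetric, the argument for Theorem 1(c) gives $x/2\le2\delta$.

The edges of $P_m$ are not exactly orthogonal, so we evaluate Equation 6 directly. A uniform perfect matching contains a given edge with probability $\alpha=1/(m-1)$. It contains two given disjoint edges with probability $\beta=\alpha/(m-3)$, and it never contains two adjacent edges. Write $M_e=M_{ij}$ for $e=\{i,j\}$. Counting ordered pairs of edges gives

$$\sum_{e\cap e'=\emptyset}\langle M_e,M_{e'}\rangle=\Big|\sum_eM_e\Big|^2-\sum_i\Big|\sum_{e\ni i}M_e\Big|^2+\sum_e|M_e|^2.$$

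We have $\sum_e|M_e|^2=\binom m2x$ and $|\sum_eM_e|^2\le|\sum_eB_e|^2=m(m-1)$. Since $\mathcal E(P_m)=m$ and $x\le2$, the fraction in Equation 6 is at most

$$\frac1m\Big[(\alpha+\beta)\binom m2x+\beta\,m(m-1)\Big]=\frac{m-2}{m-3}\cdot\frac x2+\frac1{m-3}\le\frac x2+\frac2{m-3}.$$

Both estimates follow, uniformly in $k$. For each $m$ the family $(P_m^{\oplus k})_k$ is local, so the constant $\frac14$ is optimal. ∎
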